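\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\ty}{\tilde y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Denoising Generative Models Need Noise Conditioning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise level of a high-dimensional image can be estimated from the image itself. This suggests that the cost of hiding it from a denoising generative model vanishes as the resolution grows. We show that this is false for several standard models, and we determine when it is true. For a general class of schedules and regression targets, we identify the distribution that the noise-unconditional ODE sampler generates in the high-resolution limit. It always equals the data distribution \emph{if and only if} the training density of the signal level is flat near pure noise. Flow Matching with uniform times meets this condition, but its resolution-shifted versions do not. With the log-normal training density of EDM, the sampler collapses onto the image of smallest norm in a finite dataset. With noise prediction and the cosine schedule, an arbitrarily rare image can take half of the samples, at every level of stochasticity.
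\end{abstract}

\section{Introduction}

A denoising generative model normally gives its network both a noisy image and its noise level. Sun, Jiang, Zhao and He \cite{sun} removed the second input from a range of models and found that most still work, though not equally well. On CIFAR-10, Flow Matching (FM) was essentially unharmed, while the FID of EDM went from 1.99 to 3.36 and that of iDDPM from 3.13 to 5.51. They asked how this behavior could be predicted from the schedules and the data, before any training.

Their explanation, developed further in \cite{kadkhodaie,helbling,chavez}, is that the posterior of the noise level concentrates in high dimension. If this were the whole story, the differences between models would disappear at high resolution.

We prove that they persist. Write a noisy image with $n$ pixels as $ax+b(a)\eps$. The sampler decides which image to draw when $a$ is of order $n^{-1/2}$. The posterior of $a$ also has width of order $n^{-1/2}$. So at the moment of decision, the network knows $a$ only up to a constant factor, however large $n$ is. Its output then depends on how $a$ was sampled in training.

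We derive a limiting ODE for this short window and show that the rest of the trajectory only enlarges the image chosen there (Theorem~\ref{thm:limit}). Our main result is that the choice is unbiased for all data exactly when the training density is flat across the window (Theorem~\ref{thm:iff}). The training density may depend on the resolution, and the data may have infinite-dimensional support. We then describe how common models fail (Theorems~\ref{thm:fixed} and~\ref{thm:eps}). Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\caption{Noise-unconditional sampling in the high-resolution limit.}\label{tab}
\begin{tabular}{llll}
\toprule
Model & Training density & Output & Theorem\\
\midrule
FM path, any regular target & uniform & correct for all data & \ref{thm:iff}\\
EDM, uEDM & flat near $a=0$ & correct for admissible data & \ref{thm:iff}\\
FM & shifted with $n$ & wrong on some pair of images & \ref{thm:iff}\\
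Any regular model & $\sim a^\beta$, $\beta>0$ & wrong for almost every dataset & \ref{thm:fixed}(a)\\
EDM, uEDM; FM & log-normal; logit-normal & one image & \ref{thm:fixed}(b)\\
DDIM, DDPM & cosine & wrong at every stochasticity & \ref{thm:eps}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Noise Conditioning.}
We use the formulation and the effective targets of \cite{sun}. Kadkhodaie et al.\ \cite{kadkhodaie} prove KL guarantees for a blind stochastic sampler on data of low intrinsic dimension. They work with the unnormalized input $x+\sigma\eps$, whose norm determines $\sigma$ to small \emph{relative} error. That property is lost for the normalized inputs of FM, EDM and DDPM, so their result does not conflict with ours. Helbling et al.\ \cite{helbling} and Ch\'avez \cite{chavez} give conditions under which the excess training loss is negligible. Sahraee-Ardakan et al.\ \cite{geometry} compare regression targets by their stability near clean data. The obstruction we find lies at the opposite end of the trajectory.

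\paragraph{Autonomous Flows.}
The closest positive result is due to Lee et al.\ \cite{beckmann}. They prove that the time-independent FM field, followed until it hits a smooth data manifold of codimension at least two, transports noise exactly to data. They also show that the loss of Equilibrium Matching \cite{eqm} can give biased samples. Their argument is a flux balance, related to Poisson flow \cite{pfgm}, and we use the same balance in the sufficiency half of Theorem~\ref{thm:iff}. We add a necessary condition, cover non-autonomous samplers with a fixed horizon, and identify the biases that survive in high dimension.

\paragraph{High Resolution.}
The scale $a\approx n^{-1/2}$ is the speciation scale of \cite{biroli}; see also \cite{raya}. In practice, schedules are often shifted toward it as the resolution grows \cite{simple,sd3}. Our expansion of the likelihood at this scale is an instance of Le Cam's local asymptotic normality.

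\section{Formulation}

\subsection{Denoising Generative Models}

\paragraph{Training Objective.}
We index noise levels by the signal coefficient $a\in[0,\bar a]$, so $a=0$ is pure noise. Let $X\in\R^n$ be an image, $\eps\sim\mathcal N(0,I_n)$ and $A\sim\pi_n$, all independent. Any loss weight is absorbed into the density $\pi_n$. The network sees $Z=AX+b(A)\eps$ and is regressed onto $c(A)X+d(A)\eps$. As in \cite{sun}, we assume that it attains its effective target
\[
R(z)=\E[c(A)X+d(A)\eps\mid Z=z].
\]
A noise-conditional network attains $R(z|a)$, which also conditions on $A=a$.

Put $\kappa=-b'(0)$. We call the model \emph{regular} if:
\begin{itemize}
\item $b,c,d$ are continuous on $[0,\bar a]$ and $C^2$ on $[0,\bar a)$, and $b(0)=1$;
\item on $[0,\bar a)$ we have $b>0$, $b'\le0$ and $bc-ad\ne0$, with $b'<0$ throughout if $\kappa>0$.
\end{itemize}
FM \cite{lipman,liu} is regular with $\kappa=1$. EDM \cite{edm} and uEDM \cite{sun} are regular with $\kappa=0$. Noise prediction has $c(0)=0$, so it is not regular; we treat it in Section~\ref{sec:eps}.

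\paragraph{Sampling.}
Define $\alpha_1,\alpha_2$ by $\alpha_1(s)\,(s,b(s))+\alpha_2(s)\,(c(s),d(s))=(1,b'(s))$. The sampler is
\begin{equation}\label{eq:ode}
\dot z_s=V_s(z_s):=\alpha_1(s)z_s+\alpha_2(s)R(z_s),\qquad z_0\sim\mathcal N(0,I_n),
\end{equation}
run up to any fixed $s_1\in(0,\bar a)$. With $R(z|s)$ in place of $R(z)$, this is the probability flow ODE. In that case $z_s$ has exactly the law of $sX+b(s)\eps$, whatever $\pi_n$ is.

\subsection{The High-Resolution Limit}

\paragraph{Data.}
Let $Y\sim\nu$, where $\nu$ has compact support $S\subset\ell^2$, and let $P_k$ keep coordinates $1,\dots,k$. The image at resolution $n$ is $X=\sqrt n\,P_nY$. For example, if $Y$ lists the Haar coefficients of a picture on the unit square and $n=4^j$, then $X$ is its pixel vector in an orthonormal basis.

We call $\nu$ \emph{admissible} if $\kappa>0$, or if $\kappa=0$ and some finitely supported vector $\ell$ has $\ip\ell y=1$ on $S$. Thus every $\nu$ is admissible for the FM path. For $\kappa=0$, examples are linearly independent datasets in $\R^k$ and data with a constant nonzero channel. Admissibility ensures that $A$ can be estimated consistently, from the noise energy or from $\ip\ell Z/\sqrt n$.

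\paragraph{Training Profile.}
We say that $(\pi_n)$ has \emph{profile} $\omega$ if, for some constants $0<N_n\le n^{O(1)}$, the functions $\omega_n(\theta)=N_n\pi_n(\theta/\sqrt n)$ satisfy:
\begin{itemize}
\item $\omega_n\to\omega$ pointwise on $(0,\infty)$, where $\omega$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$;
\item for each $a'<\bar a$ there is $C$ such that every $\omega_n$ is $C^1$ on $(0,a'\sqrt n]$, with $\omega_n\le C(1+\theta)^C$ and $\omega_n'\ge-C\omega_n$ there.
\end{itemize}
A fixed density $a^\beta\pi_0(a)$, with $\beta\ge0$ and $\pi_0$ positive and $C^1$ on $[0,\bar a)$, has profile $\theta^\beta$. In FM, dividing $a/(1-a)$ by $\sqrt n$, as in \cite{simple,sd3}, turns uniform times into the profile $(1+\theta)^{-2}$. It turns logit-normal times into a log-normal profile.

\section{Analysis of Noise-Unconditional Models}

\subsection{The Generated Distribution}

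Append a zeroth coordinate to each image: $\ty=(\sqrt2\kappa,y)\in\mathcal H:=\R\oplus\ell^2$. Let $g=(g_0,g_1,\dots)$ be independent standard normals. Consider the ODE in $\mathcal H$
\begin{equation}\label{eq:limit}
\frac{\mathrm dh_\theta}{\mathrm d\theta}=\mathsf V(g+h_\theta),\quad h_0=0,\qquad
\mathsf V(w)=\frac{\iint \ty\;\omega(\vartheta)\,e^{\vartheta\ip w\ty-\vartheta^2|\ty|^2/2}\ud\vartheta\,\nu(\mathrm dy)}{\iint \omega(\vartheta)\,e^{\vartheta\ip w\ty-\vartheta^2|\ty|^2/2}\ud\vartheta\,\nu(\mathrm dy)} .
\end{equation}
Here $\vartheta$ ranges over $(0,\infty)$, and the series $\ip g\ty$ converges in $L^2(\PP\otimes\nu)$.

\begin{theorem}[High-resolution limit]\label{thm:limit}
Consider a regular model with profile $\omega$ and an admissible $\nu$. Almost surely $h_\theta/\theta\to(\sqrt2\kappa,Y_*)$ as $\theta\to\infty$, for a random $Y_*\in S$. The initial noises can be coupled with $g$ so that, as $n\to\infty$,
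\begin{equation}\label{eq:conv}
\sup_{s\le s_1}\ \frac1{\sqrt n}\,\big|z_s-s\sqrt n\,P_nY_*-b(s)z_0\big|\longrightarrow0\quad\text{in probability.}
\end{equation}
(Proof in Appendices~\ref{app:window} and~\ref{app:freeze}.)
\end{theorem}

The statement includes existence of the solution up to $s_1$ with probability tending to one. It says that the sampler generates the image $Y_*$ with vanishing per-pixel error. We write $\nu_{\kappa,\omega}$ for the law of $Y_*$. This law does not depend on the regression target, and it depends on $b$ only through $\kappa$. The zeroth coordinate carries what the norm of $z$ reveals about the noise level.

\subsection{When Noise Conditioning Can Be Removed}

\begin{theorem}[Flatness is necessary and sufficient]\label{thm:iff}
For a regular model with profile $\omega$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\nu_{\kappa,\omega}=\nu$ for every admissible $\nu$;
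\item[(ii)] $\nu_{\kappa,\omega}=\nu$ for every admissible $\nu$ supported on two images;
\item[(iii)] $\omega$ is constant.
\end{enumerate}
(Proof in Appendix~\ref{app:iff}.)
\end{theorem}

Intuitively, a faint pattern in the noise may come from a strong image at small $a$ or from a weak image at larger $a$. The network weighs these explanations by the training density. With a flat density, its preference for weak images is exactly offset by their smaller pull on the sample. No other profile achieves this for all data.

\subsection{Bias and Collapse}

When a fixed training density vanishes at pure noise, failure is typical.

\begin{theorem}[Fixed training densities]\label{thm:fixed}
Consider a regular model and an admissible dataset $y_1,\dots,y_m\in\R^k$ with weights $\nu_i>0$.
\begin{enumerate}
\item[(a)] Let $\omega(\theta)=\theta^\beta$. If $m=2$ and $\nu_i\propto|\ty_i|^\beta$, each image is generated with probability $1/2$. If $\beta>0$ and $k\ge m\ge2$, then $\nu_{\kappa,\omega}\ne\nu$ for Lebesgue-almost every choice of images and weights.
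\item[(b)] Let $\pi_n=\pi$ be positive and $C^1$ on $(0,\bar a)$, with $a\pi'(a)/\pi(a)\to\infty$ as $a\to0$. If $|y_1|<|y_i|$ for all $i\ne1$, then \eqref{eq:conv} holds with $Y_*=y_1$.
\end{enumerate}
(Proof in Appendix~\ref{app:fixed}.)
\end{theorem}

Part (b) covers EDM and uEDM with their log-normal noise levels, and FM with logit-normal times. The weight of the winning image plays no role.

\subsection{Noise Prediction}\label{sec:eps}

Now let $b(a)=\sqrt{1-a^2}$ and $R(z)=\E[\eps\mid Z=z]$. Train with a fixed density $a^\beta\pi_0(a)$, where $\beta\ge0$, $\bar a<1$, and $\pi_0$ is positive and continuous on $[0,\bar a]$. The cosine schedule with a minimum noise level has $\beta=0$. In continuous time, the samplers of \cite{ddim} are
\begin{equation}\label{eq:sde}
\mathrm dz=\Big(z-\frac{1+\lambda^2}{b(s)}R(z)\Big)\mathrm d\tau+\sqrt2\,\lambda\ud B_\tau,\qquad s=s_0e^\tau ,
\end{equation}
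where $\lambda=0$ is DDIM and $\lambda=1$ is DDPM. Start from $\mathcal N(0,I_n)$ at $s_0=n^{-p}$, with $p>1/2$, and stop at $s_1$. With noise conditioning, the total variation error is then $O(s_0\sqrt n)\to0$.

\begin{theorem}[Stochasticity does not remove the bias]\label{thm:eps}
Let $0<\delta<1$, $y_1=e_1$, $y_2=-\delta e_1$ and $\nu_2/\nu_1=\delta^{\beta+1}$. For every $\lambda\ge0$, the output $z$ of \eqref{eq:sde} satisfies $\liminf_n\PP(\ip z{e_1}<0)\ge1/2$. (Proof in Appendix~\ref{app:eps}.)
\end{theorem}

With noise conditioning, the same probability tends to $\nu_2<\delta$.

\subsection{Accumulated Error in Sampling}

The bound in \cite{sun} compares the conditional and unconditional trajectories from the same seed. This distance need not vanish, even when the generated distribution is correct.

\begin{corollary}[Same law, different images]\label{cor}
Consider FM with uniform times and two equally likely images in $\R^k$ with $|y_1|\ne|y_2|$. The probability that the two samplers choose different images from the same $z_0$ tends to
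\[
\frac1\pi\,\angle\Big(\ty_1-\ty_2,\ \frac{\ty_1}{|\ty_1|}-\frac{\ty_2}{|\ty_2|}\Big)>0 .
\]
(Proof in Appendix~\ref{app:fixed}.)
\end{corollary}

For $y_1=0$ and $|y_2|=1$ this is about $0.098$. Hence no comparison of trajectories with the conditional sampler can prove that FM is correct.

\section{Designing Noise-Unconditional Models}

Theorem~\ref{thm:iff} gives a rule that needs neither training nor data. Choose a regular target, and make the weighted training density of $a$ smooth and positive at $a=0$. In terms of the noise-to-signal ratio $\sigma=b/a$, this is a tail proportional to $\sigma^{-2}$. For EDM, changing the training density in this way is enough on admissible data, and the preconditioning can stay as it is. For FM, a resolution shift of the training times should be undone by the loss weight.

\section{Discussion and Conclusion}

Concentration of the noise level does not by itself make noise conditioning redundant. For regular models at high resolution, the deciding factor is the training density in a window of width $n^{-1/2}$ next to pure noise. This is consistent with the experiments of \cite{sun}, where FM is the only family that shows no consistent loss.

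Our results concern optimal networks, continuous time, per-pixel error and the limit $n\to\infty$. They do not predict the size of an FID gap, nor why DDIM degrades much more than DDPM. For log-normal densities, the exponent $a\pi'/\pi$ in the window grows only like $\log n$, so we expect bias rather than full collapse at practical sizes. Stochastic samplers for regular models, inadmissible data when $\kappa=0$, and consistency models are not covered.

\appendix

\section{The Window Near Pure Noise}\label{app:window}

\paragraph{Notation.}
Positive constants $C,c_0,c_1,\dots$ and those in $O(\cdot)$ depend on the model, the assumptions on $(\pi_n)$, $\nu$ and $s_1$, but never on $n$. Subscripts mark further dependence. We write $\E_z$ and $\PP_z$ for the posterior of $(A,Y,\eps)$ given $Z=z$. Let $p(z|a,y)$ be the density of $\mathcal N(a\sqrt nP_ny,b(a)^2I_n)$ and $\varphi$ the standard normal density. Fix $a'\in(s_1,\bar a)$.

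With $F(s,a)=\alpha_1(s)(a,b(a))+\alpha_2(s)(c(a),d(a))$, we have for $s\le s_1$ and $a\le\bar a$
\begin{equation}\label{eq:F}
V_s(z)=\E_z[F_1(s,A)X+F_2(s,A)\eps],\qquad |F(s,a)-(1,b'(s))|\le C|a-s| .
\end{equation}
This field is smooth in $z$ off the compact set $\bar a\sqrt nP_nS$.

Put $\hat\pi(a)=\sqrt n\,\omega_n(a\sqrt n)$, a multiple of $\pi_n$, and $\hat p(z)=\iint\hat\pi(a)p(z|a,y)\ud a\,\nu(\mathrm dy)$. The profile assumptions give
\begin{equation}\label{eq:H}
\hat\pi'\ge-C\sqrt n\,\hat\pi\ \text{ on }(0,a'],\qquad \int_0^a\hat\pi\le C(1+a\sqrt n)^C\ \text{ for all }a .
\end{equation}
For $a>a'$, the second bound uses $\int\hat\pi=N_n\sqrt n$.

\paragraph{The Likelihood.}
Let $W_0=W_0(z)=(n-|z|^2)/\sqrt{2n}$, $\vartheta=a\sqrt n$, $b=b(a)$ and $t=b^{-2}-1$. Then $\cL(z;a,y):=\log\big(p(z|a,y)/\varphi(z)\big)$ equals
\begin{equation}\label{eq:L}
-\tfrac n2\big(t-\log(1+t)\big)+\sqrt{n/2}\,W_0t+b^{-2}\big(\vartheta\ip zy-\tfrac12\vartheta^2|P_ny|^2\big).
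\end{equation}
For $a\le a'$ we have $t=2\kappa a+O(a^2)$, so
\begin{equation}\label{eq:E}
\cL=\vartheta\big(\sqrt2\kappa W_0+\ip zy\big)-\tfrac12\vartheta^2\big(2\kappa^2+|P_ny|^2\big)+O\big(a\vartheta(\vartheta+|W_0|+|\ip zy|)\big).
\end{equation}
For all $a<\bar a$ we have $t-\log(1+t)\ge t^2/(2+2t)=(1-b^2)^2/(2b^2)$ and $1-b^2\le Ca$. If $\kappa>0$ then $1-b^2\ge a/C$. If $\kappa=0$ then $|P_ny|\ge1/|\ell|$ for large $n$. In both cases
\begin{equation}\label{eq:U}
\cL\le b^{-2}\big(-c_1\vartheta^2+C\vartheta|W_0|+\vartheta|\ip zy|\big).
\end{equation}

\paragraph{The Coupling.}
Obtain a chi-square variable $\chi_n^2$ with $n$ degrees of freedom from $-g_0$ by the quantile transform. Then $(n-\chi_n^2)/\sqrt{2n}\to g_0$. Set $z_0=\chi_nP_ng/|P_ng|$, which is standard normal.

\begin{lemma}\label{lem:window}
Almost surely $\mathsf V(g+\cdot)$ is well defined, bounded and Lipschitz on bounded sets. For fixed $k$ and $\theta_1$,
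\[
\sup_{\theta\le\theta_1}|P_kz_{\theta/\sqrt n}-P_k(g+h_\theta)|\to0\quad\text{in probability.}
\]
Also, $\hat p(z_0)/\varphi(z_0)$ converges in probability to a positive limit.
\end{lemma}

\begin{proof}
\emph{Coordinates.} For $h=(h^0,h')\in\mathcal H$, put
\[
\varrho(h)=e^{-h^0/\sqrt{2n}}\chi_n/|P_ng|,\qquad z[h]=\varrho(h)\,P_n(g+h).
\]
Substituting $\eps=(z-AX)/b(A)$ in \eqref{eq:F} gives $V_s(z)=\E_z[\mu_1X]+\E_z[\mu_2]z$, where
\[
|\mu_1-1|+|\mu_2+\kappa|\le C(s+A)/b(A).
\]
Hence $z_{\theta/\sqrt n}=z[h^{(n)}_\theta]$, where $h^{(n)}$ starts at $0$ and has velocity
\begin{equation}\label{eq:vel}
\big(-\sqrt2\,\E_z\mu_2,\ \E_z[\mu_1Y]/\varrho\big).
\end{equation}

Let $\mathcal K_0=[-2\kappa-1,2\kappa+1]\times2\,\overline{\mathrm{conv}}(S\cup-S)$ and $\mathcal K=(\theta_1+1)\mathcal K_0$. These sets are compact, so $\sup_{\mathcal K}|\ip{P_ng}{h'}|=o(\sqrt n)$ almost surely. Uniformly on $\mathcal K$, therefore, $\varrho\to1$ and $W_0(z[h])\to g_0+h^0$. By \eqref{eq:E}, for each $\vartheta$,
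\begin{equation}\label{eq:pt}
\cL(z[h];\vartheta/\sqrt n,y)\to\cL_\infty:=\vartheta\ip{g+h}\ty-\vartheta^2|\ty|^2/2
\end{equation}
in $\PP\otimes\nu$-measure, uniformly on $\mathcal K$.

\emph{Domination.} Take $\eta$ small and $j$ with $\sup_S|y-P_jy|\le\eta$. Restrict to the event $|g_0|+|P_jg|\le K$, whose probability tends to one as $K\to\infty$. The norm $|\ty|$ is bounded below, and $\ip g{y-P_jy}$ is Gaussian with variance at most $\eta^2$. So the supremum of $e^{\cL_\infty}$ over any bounded set of $h$ has $L^2(\PP\otimes\nu)$-norm $O_K(e^{-c_2\vartheta^2})$. The integrals in \eqref{eq:limit} and their $h$-derivatives are thus almost surely bounded on bounded sets, and the denominator is bounded below there. As $\mathsf V$ is an average of points $\ty$, the first claim follows.

Restrict further to an event of probability tending to one on which $|P_ng|\le2\sqrt n$, and $\varrho\le2$ and $|W_0|\le C_K$ on $\mathcal K$. With $v_n=\ip{(P_n-P_j)g}y$, \eqref{eq:U} gives
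\[
\cL\le b^{-2}(-c_1\vartheta^2+C_K\vartheta+2\vartheta|v_n|).
\]
Where $b\ge1/2$, this bounds $\sup_{\mathcal K}e^\cL/b$ by $2\exp(-c_1\vartheta^2+4C_K\vartheta+8\vartheta|v_n|)$. For small $\eta$, the $L^2$-norm of this is $O_K(e^{-c_1\vartheta^2/2})$. Where $b<1/2$, we have $\vartheta\ge\sqrt n/C$ and $|v_n|\le2\eta\sqrt n$. Then $\cL\le-c_1\vartheta^2/(2b^2)$, so $e^\cL/b\le e^{-c_1\vartheta^2/2}$ for large $n$.

The range $\vartheta>a'\sqrt n$ is negligible, since $\int\omega_n$ is polynomial in $n$. On the rest, $\omega_n\le C(1+\vartheta)^C$. Uniform integrability and \eqref{eq:pt} now give, for $i=0,1$,
\[
\sup_{h\in\mathcal K}\iint\big|\omega_ne^{\cL}b^{-i}-\omega e^{\cL_\infty}\big|\ud\vartheta\,\nu(\mathrm dy)\to0\quad\text{in probability.}
\]

\emph{Conclusion.} Taking $h=0$ and $i=0$ proves the last claim. Taking $i=1$ gives $\E_z[(s+A)/b(A)]\to0$ for $s\le\theta_1/\sqrt n$. So \eqref{eq:vel} converges to $\mathsf V(g+h)$ uniformly on $\mathcal K$, and $\E_z|\mu_1|\to1$. By continuity, with probability tending to one the velocity stays in $\mathcal K_0$ and $h^{(n)}$ stays in $\mathcal K$ up to time $\theta_1$. Gr\"onwall's inequality gives $h^{(n)}\to h$ uniformly on $[0,\theta_1]$.
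\end{proof}

\section{After the Window}\label{app:freeze}

We bound the density of the sampler in terms of $\hat p$. Events that are very rare in training are then rare in sampling, and this in turn preserves the density bound. No Lipschitz bound on the network is needed.

Given $\eta>0$, choose $k$ with $\sup_S|y-P_ky|\le\eta$, and with $P_k\ell=\ell$ if $\kappa=0$. Write $\theta=s\sqrt n$, $u=P_kz/\sqrt n$, $z^\perp=z-P_kz$ and $\rho=|z^\perp|/\sqrt n$. For parameters $K,M\ge1$, define
\begin{align*}
H_s(z)&=|\rho^2-b(s)^2|+1_{\{\kappa=0\}}|\ip\ell u-s|, &
\Lambda(s)&=e^{Ms}\big(K+M\sqrt\theta+\eta\sqrt n\,s^2\big),\\
\xi&=|P_k\eps|+\big||\eps|-\sqrt n\big|+|\ip\eps{P_nY}|, &
G_s(z)&=\E_z\big[\xi^41_{\{\xi>\Lambda(s)\}}\big].
\end{align*}
In training, $\xi$ is independent of $A$. Gaussian concentration gives $\PP(\xi>x)\le C_ke^{-3c_0x^2}$, where $c_0$ depends only on $S$. Let
\[
\Omega_0=\big\{\sqrt nH_0(z_0)\le K/4,\ \ \varphi(z_0)/\hat p(z_0)\le e^{c_0K^2/4}\big\}.
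\]

\begin{lemma}\label{lem:freeze}
Consider a regular model, an admissible $\nu$, and any multiple $\hat\pi$ of $\pi_n$ satisfying \eqref{eq:H}. There is $M$ such that the following holds for all small $\eta$, all large $n$, and $1\le K\le\eta\sqrt n$. There is an event $\Omega_1\subset\Omega_0$ with $\PP(\Omega_0\setminus\Omega_1)\le C_ke^{-c_0K^2/2}$ on which $z_s$ exists up to $s_1$ and
\[
\sqrt nH_s(z_s)\le\Lambda(s),\qquad \sqrt n\int_0^{s_1}G_s(z_s)\ud s\le e^{-c_0K^2/2}.
\]
On $\Omega_1$, for every $s_0=\theta_0/\sqrt n\le s_1$ with $\theta_0\ge1$,
\begin{equation}\label{eq:frozen}
\sup_{s_0\le s\le s_1}\Big|\frac{u_s}s-\frac{u_{s_0}}{s_0}\Big|\le C\Big(\eta+\frac K{\theta_0}+\frac1{\sqrt{\theta_0}}\Big),\qquad
\sup_{s\le s_1}|z_s^\perp-b(s)z_0^\perp|\le C\eta\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--4, $C$ does not depend on $M,\eta,k,K$. We choose $M$ large, then $\eta$ small, then $n$ large. In particular, we may assume $\Lambda\le\sqrt n\,b(s_1)^2/2$.

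\emph{Step 1: the posterior.} Let $\bar\xi=\xi/\sqrt n+\xi^2/n$. We have
\[
|\eps^\perp|^2/n=1+O(\bar\xi),\qquad \ip{X^\perp}{\eps^\perp}/n=O(\bar\xi),\qquad |X^\perp|^2/n\le\eta^2.
\]
So every triple with $AX+b(A)\eps=z$ satisfies
\[
u=AP_kY+O(\xi/\sqrt n),\qquad \rho^2=b(A)^2+O(\eta^2A^2+\bar\xi).
\]
Suppose that $\sqrt nH_s(z)\le\Lambda$. We claim that every such triple has
\begin{equation}\label{eq:clock}
|A-s|\le C(\Lambda+\xi)/\sqrt n,\qquad 1/b(A)\le C(1+\xi/\sqrt n).
\end{equation}
If $\kappa=0$, the first bound follows from $\ip\ell u=A+O(\xi/\sqrt n)$. If $\kappa>0$, then
\[
|A-s|\le C|b(A)^2-b(s)^2|\le C\big(\Lambda/\sqrt n+\eta^2s^2+\eta^2|A-s|+\bar\xi\big).
\]
We absorb the third term and use $\eta^2s^2\le\Lambda/\sqrt n$. We may replace $\bar\xi$ by $\xi/\sqrt n$ because $|A-s|\le\bar a$. The second bound follows from $b(s_1)/\sqrt2\le\rho\le\bar a\eta+b(A)(1+\xi/\sqrt n)$.

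Put $\mathcal E=(\Lambda+G_s(z))/\sqrt n$. Since $1\le\Lambda\le\sqrt n$, we get $\E_z|A-s|+\E_z\bar\xi\le C\mathcal E$. With \eqref{eq:F}, this yields along \eqref{eq:ode}
\begin{gather}
\dot u=\E_zP_kY+O(\mathcal E),\qquad \E_z|u-sP_kY|\le C\mathcal E,\label{eq:u}\\
\frac12\frac{\mathrm d\rho^2}{\mathrm ds}=\E_z[F_2\,b(A)]+O(\eta^2\E_zA+\E_z\bar\xi)=b(s)b'(s)+O(\eta^2s+\mathcal E).\label{eq:rho}
\end{gather}

\emph{Step 2: the density.} The logarithm of the ratio between the density of the sampler and $\hat p$ is
\[
U_s=\log\varphi(z_0)-\int_0^s\operatorname{div}V_r(z_r)\ud r-\log\hat p(z_s),\qquad\text{so}\qquad \dot U_s=-\frac{\operatorname{div}(\hat pV_s)}{\hat p}(z_s).
\]
Fix $(a,y)$, and write $p=p(z|a,y)$, $x=\sqrt nP_ny$ and $\eps=(z-ax)/b(a)$. For $f\in\R^2$,
\[
\operatorname{div}_z\big(p\,(f_1x+f_2\eps)\big)=p\,D_f,\qquad D_f=\frac{f_2(n-|\eps|^2)-f_1\ip x\eps}{b(a)} .
\]
For $f=(1,b'(a))$ this divergence is $-\partial_ap$.

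Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,s_1]$ and to $0$ from $a'$ on. Split $F(s,a)=\zeta(a)(1,b'(a))+f$, so that $|f|\le C|a-s|$. For the first part, integrate by parts in $a$. The boundary term at $0$ is nonnegative, so \eqref{eq:H} gives
\[
-\int\zeta\hat\pi\,\partial_ap\ud a\ge-C\sqrt n\int\hat\pi p\ud a .
\]
For the second part, \eqref{eq:clock} gives $|D_f|\le C(\Lambda+\xi)\xi(1+\xi/\sqrt n)^2$. Therefore, while $\sqrt nH_s\le\Lambda$,
\begin{equation}\label{eq:Udot}
\dot U_s\le C(\sqrt n+\Lambda^2+G_s).
\end{equation}

\emph{Step 3: atypical noise is rare.} On $\Omega_0$, let $T$ be the first time at which $\sqrt nH_s=\Lambda$, or $U_s=c_0\Lambda^2$, or $s=s_1$, or the solution ceases to exist. Off $\Omega_0$, let $T=0$. The flow is injective and $C^1$. By change of variables, the law of $z_s$ on $\{s<T\}$ has density at most $e^{c_0\Lambda^2}\hat p\,1_{\{\sqrt nH_s\le\Lambda\}}$. By \eqref{eq:clock} and \eqref{eq:H},
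\begin{align*}
\E[G_s(z_s);s<T]&\le e^{c_0\Lambda^2}\,\E\Big[\xi^41_{\{\xi>\Lambda\}}\int_0^{s+C\xi/\sqrt n}\hat\pi\Big]\\
&\le Ce^{c_0\Lambda^2}\,\E\big[\xi^C1_{\{\xi>\Lambda\}}\big]\le C_ke^{-c_0\Lambda^2},
\end{align*}
where we used $\theta\le\Lambda^2<\xi^2$. Put $J=\sqrt n\int_0^TG_s(z_s)\ud s$. As $\Lambda^2\ge K^2+\theta$, we get $\E J\le C_ke^{-c_0K^2}$. Define $\Omega_1=\Omega_0\cap\{J\le e^{-c_0K^2/2}\}$. Markov's inequality gives the stated probability.

\emph{Step 4: $T=s_1$ on $\Omega_1$.} We have $\int_0^s\Lambda\le\Lambda(s)/M$, $\int_0^s\Lambda^2\le\Lambda(s)^2/M$ and $\theta\le\Lambda^2/M^2$. Integrating \eqref{eq:u}, \eqref{eq:rho} and \eqref{eq:Udot} gives, for $s<T$,
\[
\sqrt nH_s\le\frac K4+C\Big(\eta+\frac1M\Big)\Lambda+\frac C{\sqrt n}\le\frac\Lambda2,\qquad
U_s\le\frac{c_0K^2}4+\frac{C\Lambda^2}M+\frac C{\sqrt n}\le\frac{c_0\Lambda^2}2 .
\]
Moreover, $u$ stays bounded by \eqref{eq:u}, and $\rho\ge b(s_1)/\sqrt2>\bar a\eta$. So the trajectory stays in a compact set where $V_s$ is smooth, and $T=s_1$.

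\emph{Step 5: the bounds \eqref{eq:frozen}.} Now $M$ is fixed, and $\Lambda\le C\eta\sqrt n$. By \eqref{eq:u},
\[
\Big|\frac{\mathrm d}{\mathrm ds}\frac us\Big|=\frac{|s\dot u-u|}{s^2}\le\frac{C\mathcal E}{s^2}.
\]
By \eqref{eq:F} and \eqref{eq:clock},
\[
\Big|V_s^\perp-\frac{b'(s)}{b(s)}z^\perp\Big|\le C\eta\sqrt n+C\,\E_z\big[|A-s|(\sqrt n+\xi)\big]\le C\sqrt n\,(\eta+\mathcal E).
\]
Integrating these two bounds, with $J\le1$, gives \eqref{eq:frozen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix a small $\eta$. The variables $\sqrt nH_0(z_0)$ are tight, and so are $\varphi(z_0)/\hat p(z_0)$ by Lemma~\ref{lem:window}. So a fixed large $K$ gives $\liminf_n\PP(\Omega_1)\ge1-\eta$. For $\theta_0\ge K^2/\eta^2$, the first bound in \eqref{eq:frozen} is $C\eta$.

By Lemma~\ref{lem:window}, $u_s/s$ at $s=\theta/\sqrt n$ converges to $P_k(g+h_\theta)/\theta$, uniformly on each interval $[\theta_0,\theta_1]$. Let $\theta_1\to\infty$. With probability at least $1-\eta$, this limit varies by at most $C\eta$ on $[\theta_0,\infty)$. Also, $h_\theta/\theta$ lies in the closed convex hull of $\{\ty:y\in S\}$. So its zeroth coordinate is $\sqrt2\kappa$, and its coordinates beyond $k$ have norm at most $\eta$. Since $\eta$ is arbitrary, $h_\theta/\theta$ converges almost surely to some $(\sqrt2\kappa,Y_*)$.

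Take $\theta_0$ large and then $n$ large. With probability at least $1-2\eta$, the event $\Omega_1$ occurs and $|u_s/s-P_kY_*|\le C\eta$ on $[s_0,s_1]$. On $[0,s_0]$, $u_s\to0$ uniformly by Lemma~\ref{lem:window}. Together with the second bound in \eqref{eq:frozen}, this proves \eqref{eq:conv}.

Finally, on $\Omega_1$ some $s\in[s_1/2,s_1]$ has $G_s\le1$. At this time, \eqref{eq:u} puts $u_s/s$ within $C\eta$ of $P_kS$. Hence $Y_*\in S$ almost surely.
\end{proof}

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

The implication (i)$\Rightarrow$(ii) is trivial.

\subsection{Sufficiency: (iii)$\Rightarrow$(i)}

The ODE \eqref{eq:limit} depends only on $\omega$ and the law of $\tilde Y$. So we may compute its limit from any convenient model. Take $\tilde Y$ itself as the data, identifying $\mathcal H$ with $\ell^2$. Take $b=c=1$ and $d=0$, with $A$ uniform on $[0,1]$.

This model is regular with $\kappa=0$ and constant profile. Its data are admissible, since in both cases of the original definition some finitely supported $\tilde\ell$ has $\ip{\tilde\ell}\ty=1$. Its limit ODE is \eqref{eq:limit} with one more coordinate, which is idle. Its sampler is the flow $\phi_s$ of $V(z)=\E_zX$, a bounded field with bounded derivative.

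For smooth $f_0$ with bounded values and gradient, we have the flux balance (compare \cite{beckmann})
\[
\frac{\mathrm d}{\mathrm ds}\E f_0(\phi_sZ)=\E\ip{\nabla(f_0\circ\phi_s)(AX+\eps)}X=\E f_0(\phi_s(X+\eps))-\E f_0(\phi_s\eps).
\]
The second equality comes from integrating over $A$. Integrating over $s\in[0,1/2]$ gives
\begin{equation}\label{eq:flux}
\E f_0(Z)=\int_0^{1/2}\E f_0(\phi_s\eps)\ud s+\E f_0(\phi_{1/2}Z)-\int_0^{1/2}\E f_0(\phi_s(X+\eps))\ud s .
\end{equation}

Let $\tau(z)=\ip{\tilde\ell}z/\sqrt n$. For large $n$, $\tau(\phi_sz)=\tau(z)+s$. Choose $f_0(z)=\zeta(\tau)f\big(P_kz/(\tau\sqrt n)\big)$, where $f\in C_c^\infty(\R^k)$, $\zeta\in C_c^\infty(0,1/2)$ and $\int\zeta=1$.

Let $n\to\infty$. The last two terms of \eqref{eq:flux} vanish, because there $\tau\ge1/2-o_{\PP}(1)$. The left side tends to $\E f(P_k\tilde Y)$. By Theorem~\ref{thm:limit}, the remaining term tends to $\E f(P_k\tilde Y_*)$. As $k$ and $f$ are arbitrary, $Y_*\sim\nu$. \qed

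\subsection{Necessity: (ii)$\Rightarrow$(iii)}

Let $L$ be a large integer. If $\kappa>0$, take $y_1=0$, $y_2=Le_1$ and $\gamma=\sqrt2\kappa$. If $\kappa=0$, take $y_1=e_1$, $y_2=e_1+Le_2$ and $\gamma=1$. Let $\nu_2/\nu_1=t>0$. In both cases $\ty_1=(\gamma,0)$ and $\ty_2=(\gamma,L)$ in orthonormal coordinates.

In these coordinates, $(r,v)=g+h$ starts from independent standard normals $(r_0,v_0)$ and solves
\[
\dot r=\gamma,\qquad \dot v=\frac{tI_L(r,v)}{I(r)+tI_L(r,v)/L},
\]
where
\[
I(r)=\int_0^\infty\omega(\vartheta)e^{\gamma\vartheta r-\gamma^2\vartheta^2/2}\ud\vartheta,\qquad
I_L=\int_0^\infty\omega(x/L)\,e^{x(v+\gamma r/L)-x^2(1+\gamma^2/L^2)/2}\ud x .
\]

Fix $(r_0,v_0)$. Constants in this subsection may depend on these and on $t$, but not on $L$. The profile assumptions give $\omega\le C(1+\vartheta)^C$, and they make $e^{C\vartheta}\omega(\vartheta)$ nondecreasing. Hence
\begin{equation}\label{eq:I}
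I(r)\le Ce^{r^2},\qquad I(r)\ge e^{r^2/3}/C\ \ (r\ge0),\qquad I_L\le Ce^{(|v|+\gamma|r|/L)^2}.
\end{equation}
If $\omega(0)>0$, then also $I_L\ge e^{v^2/3}/C$ for $v\ge0$, $r\ge r_0$ and large $L$. The lower bounds follow by integrating only over $\vartheta\in[r/\gamma+1,r/\gamma+2]$ and $x\in[v,v+1]$.

Let $\Phi$ be the normal distribution function, and $\Psi(v)=\int_0^\infty e^{xv-x^2/2}\ud x=\Phi(v)/\Phi'(v)$. As $L\to\infty$, $I_L\to\omega(0)\Psi(v)$ locally uniformly. The limiting equation is separable:
\[
\frac{\mathrm d}{\mathrm d\theta}\log\Phi(v)=\frac{t\,\omega(0)}{I(r)} .
\]
The solutions for finite $L$ converge to its solution on compact parts of its interval of existence. Put
\[
\mathcal T(r)=\frac{\omega(0)}\gamma\int_r^\infty\frac{\mathrm dx}{I(x)} .
\]

\emph{Case $-\log\Phi(v_0)>t\mathcal T(r_0)$.} The limiting solution increases to a finite value $v_\infty$. By \eqref{eq:I}, for large $L$ we have $\dot v\le Ce^{-r^2/4}$ whenever $r\ge0$ and $v_0\le v\le v_\infty+2$. Choose a time after which $r\ge0$ and this bound integrates to less than $1$. For large $L$, $v\le v_\infty+1$ at that time. So $v$ stays bounded, and $Y_*=y_1$.

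\emph{Case $-\log\Phi(v_0)<t\mathcal T(r_0)$.} Here $\omega(0)>0$, and the limiting solution blows up at a finite time $\theta_b$. For $v\ge0$ and large $L$,
\[
\dot v\ge\tfrac12\min\big(L,\ e^{v^2/3-r^2}/C\big).
\]
Choose $v_1\ge4$ such that the second entry exceeds $v^2$ for $v\ge v_1$ and $\theta\le\theta_b+1$. For large $L$, $v$ passes $v_1$ before time $\theta_b$. It then reaches $L/4$ within a further time $1/2+2/v_1\le1$. It is now in the region $v\ge2|r|+L/8$. There $v^2/3-r^2\ge L^2/192$, so $\dot v\ge L/2>2\gamma$. The region is therefore invariant, and $Y_*=y_2$.

The variable $-\log\Phi(v_0)$ is standard exponential and independent of $r_0$. By bounded convergence,
\[
\lim_{L\to\infty}\PP(Y_*=y_1)=\E\,e^{-t\mathcal T(r_0)} .
\]
Under (ii), this equals $1/(1+t)$ for every $t>0$. So $\mathcal T(r_0)$ is standard exponential. In particular $\omega(0)>0$ and $\mathcal T$ is strictly decreasing, which gives $\Phi(r)=\PP(\mathcal T(r_0)\ge\mathcal T(r))=e^{-\mathcal T(r)}$. Differentiating, we obtain $\gamma I(r)=\omega(0)\Psi(r)$, that is,
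\[
\int_0^\infty\big(\omega(x/\gamma)-\omega(0)\big)e^{xr-x^2/2}\ud x=0\quad\text{for all }r .
\]
By uniqueness of Laplace transforms, $\omega$ is constant. \qed

\section{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor}}\label{app:fixed}

Let $\hat y_i=\ty_i/|\ty_i|$. By admissibility, these directions are distinct.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Let $\Psi_\beta(v)=\int_0^\infty x^\beta e^{xv-x^2/2}\ud x$, and let $\sigma$ be the probability vector with $\sigma_i\propto\nu_i|\ty_i|^{-\beta}$. Rescaling $\vartheta$ in \eqref{eq:limit} gives
\[
\mathsf V(w)=\frac{\sum_i\sigma_i\Psi_\beta(\ip w{\hat y_i})\,\hat y_i}{\sum_i\sigma_i\Psi_\beta(\ip w{\hat y_i})/|\ty_i|} .
\]
Removing the factors $1/|\ty_i|$ from the denominator changes only the speed, by a factor bounded above and below. It does not change the limit of $h/|h|$. So the output probabilities are measurable functions $\Gamma_i(Q,\sigma)$ of $\sigma$ and the Gram matrix $Q$ of the directions.

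Suppose $m=2$ and $\sigma_1=\sigma_2$. The hyperplane $\ip w{\hat y_1-\hat y_2}=0$ is invariant, so trajectories do not cross it. Almost surely,
\begin{equation}\label{eq:side}
Y_*=y_1\iff\ip g{\hat y_1-\hat y_2}>0 .
\end{equation}
This proves the first claim.

For the second, fix $\sigma$. The equality $\nu_{\kappa,\omega}=\nu$ forces
\[
\big(|\ty_1|/|\ty_2|\big)^\beta=\frac{\sigma_2\,\Gamma_1(Q,\sigma)}{\sigma_1\,\Gamma_2(Q,\sigma)} .
\]
Draw the $y_i$ as independent standard Gaussians in $\R^k$. They are almost surely linearly independent, hence admissible. The Gram matrix of the $\ty_i$ is a translated Wishart matrix, which has a density since $k\ge m$. So the off-diagonal entries of $Q$ and the norms $|\ty_i|$ have a joint density, and the equation has probability zero. For fixed images, $\nu\mapsto\sigma$ is a diffeomorphism of the open simplex. Fubini's theorem completes the proof.
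\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The unconditional sampler obeys \eqref{eq:side}, with $\beta=0$. Let $x_i=\sqrt n\,y_i$ and $\bar x=(x_1+x_2)/2$. On the moving hyperplane $\ip{z-s\bar x}{x_1-x_2}=0$, the conditional posterior mean is $\bar x$. So the conditional flow preserves this hyperplane, and it chooses $y_1$ when $\ip g{\ty_1-\ty_2}>0$. Two half-spaces through the origin disagree with Gaussian probability equal to their angle divided by $\pi$. The angle is positive, because $\ty_1-\ty_2$ has zeroth coordinate $0$ and $\hat y_1-\hat y_2$ does not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
The density $\pi$ increases near $0$, so $\hat\pi=\pi$ satisfies \eqref{eq:H}. By \eqref{eq:E}, for every small $a>0$ we have $\hat p(z_0)/\varphi(z_0)\ge e^{-Ca^2n}\int_0^a\pi$ with probability tending to one. Hence Lemma~\ref{lem:freeze} applies with $K=\eta\sqrt n$, for any small fixed $\eta$, and $\PP(\Omega_1)\to1$. On $\Omega_1$ we have $\int G\ud\theta\to0$.

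Let $W=(W_0,P_kz)$. The computation of \eqref{eq:rho}, with $z$ in place of $z^\perp$, gives $\ip z{V_s}/n=-\kappa+O(s+\mathcal E)$. Together with \eqref{eq:u},
\begin{equation}\label{eq:W}
\frac{\mathrm dW}{\mathrm d\theta}=\E_z\tilde Y+O(s+\eta+G).
\end{equation}

For $i\ne1$, strict Cauchy--Schwarz lets us choose $q_i$ with
\[
\max\big(1,\ \ip{\ty_1}{\ty_i}/|\ty_1|^2\big)<q_i<|\ty_i|/|\ty_1| .
\]
Fix small $\delta,a_*>0$ and a large $K_1$, and suppose that
\begin{equation}\label{eq:boot}
|W-\theta\ty_1|\le K_1+\delta\theta .
\end{equation}
For $a=\vartheta/\sqrt n\le a_*$, the expansion \eqref{eq:E} gives
\begin{align*}
\cL(z;a,y_i)-\cL(z;q_ia,y_1)&\le-c_3\vartheta(\theta+\vartheta)+C\vartheta(K_1+\delta\theta)+Ca_*\vartheta(\vartheta+\theta+K_1)\\
&\le CK_1^2-c_3\vartheta^2/2 .
\end{align*}
Comparing the two posterior integrals, we get
\[
\PP_z(Y=y_i,\ A\le a_*)\le C_{K_1}\sup_{a\le a_*}\frac{\pi(a)}{\pi(q_ia)}\,e^{-c_3na^2/2}\longrightarrow0,
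\]
because $\pi(a)/\pi(q_ia)\to0$ as $a\to0$.

Choose $s_*$ small compared with $\delta$, $a_*$ and $s_1$, and take $\eta\le\delta s_*$. For $s\le s_*$, \eqref{eq:clock} shows that $A>a_*$ forces $\xi>\Lambda$. So $\PP_z(A>a_*)\le G$. While \eqref{eq:boot} holds, \eqref{eq:W} therefore gives $|\mathrm dW/\mathrm d\theta-\ty_1|\le\delta/2+CG$ for large $n$.

If $|W|\le K_1-1$ initially, then \eqref{eq:boot} persists up to time $s_*$. This initial event has probability close to one for large $K_1$. On it, $|u_s-sy_1|\le\delta s+o(1)$ for $s\le s_*$. Applying \eqref{eq:frozen} with $s_0=s_*$ bounds the left side of \eqref{eq:conv} by $C\delta+o(1)$. Since $\delta$ is arbitrary, the result follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:eps}}\label{app:eps}

Constants may now depend on $\lambda$ and $p$. Since $b\ge b(\bar a)>0$, the field $R$ is smooth with linear growth, so \eqref{eq:sde} is well posed. It runs for a time of order $\log n$.

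Write $z=(w,z^\perp)$ with $w\in\R$, and regard $Y\in\{1,-\delta\}$ as a scalar. Put $\Theta=A\sqrt n$ and $\Delta=|z|^2/n-1$. Then
\[
R_1=\E_z[(w-\Theta Y)/b(A)],\qquad R^\perp=\E_z[1/b(A)]\,z^\perp,
\]
and \eqref{eq:L} becomes
\begin{equation}\label{eq:LVP}
\cL=-\tfrac n2\big(t-\log(1+t)\big)+b^{-2}\big(\vartheta yw-\tfrac12\vartheta^2(y^2+\Delta)\big),\qquad t=a^2/b^2 .
\end{equation}

\emph{Step 1: the norm does not grow.} The process $Q=|z^\perp|^2/n$ has drift
\[
2Q\Big(1-\frac{1+\lambda^2}{b(s)}\E_z[1/b(A)]\Big)+2\lambda^2\frac{n-1}n\le2\lambda^2(1-Q).
\]
Its quadratic variation grows at rate $8\lambda^2Q/n$. Until $Q$ reaches $2$, its martingale part is therefore uniformly $O_{\PP}(\sqrt{\log n/n})$. The drift is nonpositive when $Q\ge1$. So, with probability tending to one, $Q\le1+n^{-1/4}$ throughout.

\emph{Step 2: the first decision is symmetric.} Fix $M$. On the set where $|w|\le M+2$ and $|\Delta|\le\delta^2/2$, \eqref{eq:LVP} gives $\cL\le C_M\vartheta-\delta^2\vartheta^2/4$. By dominated convergence, $\E_z[1/b(A)]\to1$ uniformly on this set. On bounded intervals of $\tau$, the drift of $Q$ is then $2\lambda^2(1-Q)+o(1)$. So $\Delta\to0$ in probability, uniformly on such intervals, as long as $|w|\le M+2$.

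As $n\to\infty$ and $\Delta\to0$, dominated convergence also gives $R_1\to w-\psi'(w)$ uniformly for $|w|\le M+2$, where
\[
e^{\psi(w)}=\sum_i\nu_i\int_0^\infty\vartheta^\beta e^{\vartheta y_iw-\vartheta^2y_i^2/2}\ud\vartheta=\nu_1\big(\Psi_\beta(w)+\Psi_\beta(-w)\big).
\]
The last equality uses $\nu_2=\delta^{\beta+1}\nu_1$. By Gr\"onwall's inequality, $w$ converges on bounded time intervals, while $|w|\le M+2$, to the solution of
\[
\mathrm dw=\big(-\lambda^2w+(1+\lambda^2)\psi'(w)\big)\mathrm d\tau+\sqrt2\lambda\ud B_\tau,\qquad w_0\sim\mathcal N(0,1).
\]
The function $\psi$ is even and strictly convex, so this process is symmetric in law. Almost surely it is outside $(-M-1,M+1)$ at some finite time. For $\lambda>0$ this follows from the nondegenerate noise. For $\lambda=0$ it follows because $\psi'(w)$ has the sign of $w$. Each side has probability $1/2$. Hence the sampler visits $(-\infty,-M]$ with probability at least $1/2-o(1)$.

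\emph{Step 3: the drift points outward.} We claim that $R_1\ge-C$ whenever $x:=-w\in[1,\log n]$ and $Q\le1+n^{-1/4}$.

Take $y=-\delta$ and $\vartheta\le x/\delta$. Since $-1\le\Delta\le2n^{-1/4}$, \eqref{eq:LVP} gives, for large $n$,
\[
\partial_\vartheta\cL\ge\delta x-\delta^2\vartheta-o(1)\ge\delta(x-\delta\vartheta-1).
\]
Let $f$ be the posterior density of $x-\delta\Theta$ given $Y=-\delta$. The factor $\vartheta^\beta$ is nondecreasing, and $\pi_0$ is bounded above and below. So
\[
f(v)\le Cf(v')\,e^{-(v-1)^2/2}\qquad\text{for }0\le v'\le1\le v\le x.
\]
Integrating over $v'\in[0,1]$ gives $f(v)\le Ce^{-(v-1)^2/2}$ on $[1,x]$. Thus $Y=-\delta$ contributes at least $-C$ to $R_1$.

At each $\vartheta$, the posterior odds of $Y=1$ against $Y=-\delta$ are at most $Ce^{-\vartheta x}$. So $Y=1$ contributes at least
\[
-C\,\E_z\big[(x+\Theta)e^{-\Theta x}\mid Y=-\delta\big].
\]
The integrand is at most $1$ when $\Theta\ge1$. When $\Theta<1$ it is at most $x+1$, and by the bound on $f$ this event has probability at most $Ce^{-x^2/4}$. This proves the claim.

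Consequently there is $M_0\ge\max(1,2\lambda^2)$, independent of $M$ and $n$, such that the drift of $w$ is at most $w/2$ on $[-\log n,-M_0]$ while $Q\le1+n^{-1/4}$.

\emph{Step 4: the decision persists.} Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By It\^o's formula and Step 3, the drift of $\zeta(w+\log n)e^w$ is at most $C/n$ while $w\le-M_0$ and $Q\le1+n^{-1/4}$.

Take $M>M_0$, and apply optional stopping from the first visit to $(-\infty,-M]$. Using Step 1, the probability of a later return to $-M_0$ is at most
\[
e^{M_0}\big(e^{-M}+C\log n/n\big)+o(1).
\]
With Step 2, the final value of $w$ is negative with probability at least $1/2-e^{M_0-M}-o(1)$. Letting $M\to\infty$ completes the proof. \qed

\end{document}
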